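# Truth-tracking via Approval Voting: How Much Can Size Matter?

Claude

*Autonomous unpublished manuscript*

## Abstract

Allouche, Lang and Yger proposed to infer a voter's reliability from the size of her approval ballot. We determine the asymptotic worst-case limits of this idea in their Condorcet noise model, with one question, $m$ alternatives and $n$ independent voters of unknown competences. Our lower bounds apply to all aggregation rules and are attained by size approval rules. For fixed $m\ge4$ and $n\to\infty$, we compute the best accuracy that can be guaranteed for crowds whose total strength is at least a given multiple of $\sqrt n$. The optimal weights are linear in the ballot size if competences are unrestricted, and geometric if nobody is worse than random. For $m\to\infty$ and arbitrary $n$, we find sharp thresholds on the evidence needed to recover the truth. The Condorcet rule of Allouche et al., clipped at $1/m$, attains the unrestricted threshold. If nobody is worse than random, this threshold can be lowered by a factor of at most $\sqrt e$, and that factor is reached when $n\gg m\ln m$.

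## 1 Introduction

In epistemic social choice, ballots are evidence about an unknown correct alternative. When the voters' competences are known, maximum likelihood tells us how to weight them. When a crowd answers a single question, competences have to be inferred from the very ballots that are being aggregated.

Allouche, Lang and Yger (2022a) observed that approval ballots make this possible. Someone who narrows a photograph down to two animal species probably knows more than someone who ticks five. In their *Condorcet noise model*, voter $i$ classifies each alternative correctly with probability $p_i$, independently. Their *Condorcet rule* estimates $p_i$ from the size of her ballot and uses the estimated log-odds as her weight. It performed best overall in their experiments, but it comes with no accuracy guarantee, and they suspect that estimating from one ballot is its weak point.

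We ask how much better any rule can do. A competing rule may compare ballots with each other, learn the distribution of competences, or randomize. We judge it by its worst accuracy over all crowds of a given total competence. We consider both *unrestricted* crowds ($0\le p_i\le1$) and *competent* crowds ($p_i\ge\frac12$), and answer the question in two asymptotic regimes.

* **Fixed $m\ge4$ and $n\to\infty$.** We find the optimal limiting accuracy for crowds with $\sum_i(2p_i-1)^2\ge x\sqrt n$, where $x>0$ is fixed. Up to scaling, the only fixed weights for ballots of size $k$ that attain it are
$$m-2k\quad\text{(unrestricted)},\qquad \Big(\frac{\sqrt{m-3}-1}{\sqrt{m-3}+1}\Big)^{k-1}\quad\text{(competent)}.$$
* **$m\to\infty$ and arbitrary $n$.** We measure the evidence in a crowd by $\sum_i(2p_i-1)\ln\frac{p_i}{1-p_i}$, with log-odds clipped at $\pm\ln(m-1)$. For unrestricted crowds, the optimal worst-case accuracy jumps from $0$ to $1$ at evidence
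$$\frac{\ln m}{2}\Big(1+\sqrt{1+\frac{8n}{m\ln m}}\Big).$$
The Condorcet rule with clipping parameter $1/m$ attains this threshold, including the constant. We also determine the threshold for competent crowds, which is smaller by a factor between $1$ and $\sqrt e$.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 treats a fixed number of alternatives, Section 5 treats many alternatives, and Section 6 concludes.

## 2 Related Work

**Epistemic social choice.** Log-odds weights for known competences are due to Nitzan and Paroush (1982) and Shapley and Grofman (1984). Approval ballots have been studied as signals about a ranking (Procaccia and Shah 2015; Caragiannis and Micha 2017) and about a set of winners (Allouche, Lang and Yger 2022b). Our model, the Condorcet and Jaccard rules, and the reading of maximum likelihood as a size approval rule come from Allouche et al. (2022a). We know of no earlier minimax bound for their single-question problem.

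**Crowdsourcing.** The closest analysis is that of Berend and Kontorovich (2014), who consider two alternatives and estimate competences from separate labelled questions. Up to clipping and a factor of two, our evidence is their committee potential, and we follow them in using the Kearns–Saul inequality. They give sufficient conditions for plug-in log-odds weights to succeed, and show that linear weights succeed when $\sum_i(2p_i-1)^2\gg\sqrt n$. They do not give matching lower bounds for unknown competences. Karger, Oh and Shah (2014) use the mean of $(2p_i-1)^2$ and mixtures of experts and spammers to obtain order-optimal bounds with many questions. Gao and Zhou (2013) exhibit a transition at $\sqrt n$ experts for majority voting.

**Statistics.** Optimizing a prior under a moment constraint is a classical method (Pinsker 1980; Donoho and Johnstone 1994), as is the use of two-point priors in detection (Ingster and Suslina 2003). A related square-root cost of estimating parameters appears in classification with many classes (Abramovich and Pensky 2019). Lemma 6 uses the change of measure from the strong converse for channel coding (Wolfowitz 1957).

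## 3 Framework

There are $m\ge4$ alternatives, one of which is the ground truth $a^*$. Voter $i$ has competence $p_i\in[0,1]$ and *edge* $\theta_i=2p_i-1$, and casts a ballot $A_i$. Put $\sigma_{ia}=1$ if $a\in A_i$ and $\sigma_{ia}=-1$ otherwise. Under Condorcet noise all these signs are independent, with
$$\mathbb E\sigma_{ia^*}=\theta_i,\qquad \mathbb E\sigma_{ib}=-\theta_i\quad(b\ne a^*).$$
Empty and full ballots can occur.

A *crowd* is a vector in $D^n$. The domain $D$ is either $[-1,1]$ (unrestricted, subscript $\pm$) or $[0,1]$ (competent, subscript $+$). A *rule* is any possibly randomized map from profiles to alternatives. Its *accuracy* on a crowd is its probability of returning $a^*$, where $a^*$ is uniformly distributed.

The *size approval rule* with real weights $w$ maximizes $\sum_{i:a\in A_i}w_{|A_i|}$, breaking ties uniformly. Only $w_1,\dots,w_{m-1}$ matter, and the rule is *size-decreasing* if they strictly decrease. Define
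$$W(\theta)=\mathbb E\,w_{1+B},\qquad B\sim\mathrm{Bin}\big(m-2,\tfrac{1-\theta}2\big).$$
A ballot separates $a^*$ from $b$ only if it contains exactly one of them, and its size is then distributed as $1+B$. Since $p_i^2-(1-p_i)^2=\theta_i$,
$$\mathbb E\big[w_{|A_i|}(\sigma_{ia^*}-\sigma_{ib})\big]=2\theta_iW(\theta_i).\tag{1}$$

Let $\ell(x)=\ln\frac{1+x}{1-x}$. Let $\lambda(x)$ be $\ell$ applied to the projection of $x$ on $[-1+\frac2m,1-\frac2m]$. The Condorcet rule projects the estimate $\frac{m-1-|A_i|}{m-2}$ of $p_i$ on $[\varepsilon,1-\varepsilon]$ and takes its log-odds. For $\varepsilon=1/m$ it is size-decreasing, with weights
$$w_k=\lambda\Big(\frac{m-2k}{m-2}\Big).$$

The *strength* and the *evidence* of a crowd are
$$S=\sum_i\theta_i^2,\qquad J=\sum_i\theta_i\lambda(\theta_i).$$
For $m\ge9$ we have $\lambda(x)\ge2x$ on $[0,1]$, and so $J\ge2S$. Throughout, $Z,Z_1,Z_2,\dots$ are independent standard normal variables.

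## 4 Few Alternatives: Linear and Geometric Weights

In this section $m$ and $x>0$ are fixed and $n\to\infty$. The *guarantee* of a rule is its least accuracy over crowds in $D^n$ with $S\ge x\sqrt n$. We first compute the guarantee of size approval rules, and then compare them with all rules. Put
$$\Psi_m(\delta)=P\big(Z_1+\delta>\max_{2\le b\le m}Z_b\big),\qquad \langle w,w'\rangle=2^{2-m}\sum_{k=1}^{m-1}\binom{m-2}{k-1}w_kw'_k,$$
and let $\|\cdot\|$ be the corresponding norm.

**Definition 1 (Efficiency).** For $\|w\|>0$, let
$$\gamma_D(w)=\inf_{\theta\in D\setminus\{0\}}\frac{W(\theta)}{\theta\,\|w\|}.$$

**Lemma 1.** *Let $w^{(n)}\to w$ with $\|w\|>0$. Let the edges be independent, possibly deterministic, and suppose that*
$$\frac1n\sum_i\mathbb E|\theta_i|\to0,\qquad \frac1{\sqrt n}\sum_i\mathbb E\big[\theta_iW^{(n)}(\theta_i)\big]\to\zeta\in[-\infty,\infty].$$
*Then the expected accuracy of the rule with weights $w^{(n)}$ tends to $\Psi_m(2\zeta/\|w\|)$.*

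*Proof.* The lead of $a^*$ over $b$ is $\sum_iY_{ib}$, where $Y_{ib}=\frac12w^{(n)}_{|A_i|}(\sigma_{ia^*}-\sigma_{ib})$. The vectors $(Y_{ib})_b$ are independent and bounded. Their average covariance matrix tends to that of a voter with edge $0$ under weights $w$.

For such a voter, $\operatorname{Var}Y_{ib}=\|w\|^2/2$. By symmetry $Y_{ib}-Y_{ic}$ has the same variance for $b\neq c$, so the covariances are $\|w\|^2/4$. By (1) and the central limit theorem, the leads divided by $\sqrt n$ converge jointly to $\zeta+\frac{\|w\|}2(Z_1-Z_b)$, $2\le b\le m$. ∎

**Proposition 2.** *If $\gamma_D(w)>0$, the guarantee of the rule with weights $w$ tends to $\Psi_m(2x\gamma_D(w))$. Otherwise its upper limit is at most $1/m$.*

*Proof.* Fix $\theta\in D\setminus\{0\}$. Give edge $\theta$ to $\lceil x\sqrt n/\theta^2\rceil$ voters and edge $0$ to the rest. Lemma 1 applies with $\zeta=xW(\theta)/\theta$. Taking the infimum over $\theta$ gives both upper bounds.

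Conversely, suppose $\gamma_D(w)>0$. Every crowd satisfies $\sum_i\theta_iW(\theta_i)\ge\gamma_D(w)\|w\|S$. Given crowds with $S\ge x\sqrt n$, pass to a subsequence on which both sides, divided by $\sqrt n$, converge in $[0,\infty]$. If $S/\sqrt n\to\infty$, the accuracy tends to $1$ by Chebyshev's inequality, since each lead has variance $O(n)$. Otherwise $\sum_i|\theta_i|\le\sqrt{nS}=o(n)$, and Lemma 1 applies with $\zeta\ge x\gamma_D(w)\|w\|$. ∎

**Theorem 3.** *Fix $m\ge4$ and $x>0$. As $n\to\infty$, the best guarantee among all rules tends to $\Psi_m(2x\sqrt{c_D})$, where*
$$c_\pm=m-2,\qquad c_+=\frac{(m-2)^{m-2}}{(m-3)^{m-3}}.$$
*A size approval rule with weights independent of $n$ attains this limit if and only if $(w_k)_{1\le k\le m-1}$ is a positive multiple of*
$$m-2k\quad\text{for }D=[-1,1],\qquad \Big(\frac{\sqrt{m-3}-1}{\sqrt{m-3}+1}\Big)^{k-1}\quad\text{for }D=[0,1],$$
*with the convention $0^0=1$.*

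*Proof.* Let $g^\theta_k=(1+\theta)^{m-1-k}(1-\theta)^{k-1}$. By the binomial formula,
$$W(\theta)=\langle w,g^\theta\rangle,\qquad \langle g^\theta,g^\tau\rangle=(1+\theta\tau)^{m-2}.$$
The derivative of $g^\theta$ at $\theta=0$ is the vector $g'_k=m-2k$. It satisfies $\|g'\|^2=m-2$ and $\langle g',g^\theta\rangle=(m-2)\theta$. From now on let $\tau=1/\sqrt{m-3}$, so that $g^\tau$ is proportional to the geometric weights in the statement.

*The best size approval rules.* We have $\gamma_\pm(g')=\sqrt{c_\pm}$. For any $w$,
$$\gamma_\pm(w)\|w\|\le\lim_{\theta\to0}\frac{W(\theta)-W(-\theta)}{2\theta}=\langle w,g'\rangle\le\|w\|\sqrt{c_\pm}.$$
The function $(1+\tau\theta)^{m-2}/\theta$ is minimized over $\theta>0$ at $\theta=1/((m-3)\tau)=\tau$. Hence $\gamma_+(g^\tau)=\|g^\tau\|/\tau=\sqrt{c_+}$. For any $w$,
$$\gamma_+(w)\|w\|\le\langle w,g^\tau\rangle/\tau\le\|w\|\sqrt{c_+}.$$
Proposition 2 and the equality case of Cauchy–Schwarz give attainment and uniqueness.

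*No other rule does better.* Fix $y>x$ and draw the edges independently, as follows.

* In the unrestricted case, $\theta_i=\pm t$ with equal probabilities, where $t^2=y/\sqrt n$.
* In the competent case, $\theta_i=\tau$ with probability $\pi=y/(\tau^2\sqrt n)$, and $\theta_i=0$ otherwise.

In both cases $S\ge x\sqrt n$ with probability tending to $1$. The guarantee of any rule is therefore at most its expected accuracy on this random crowd, plus $o(1)$.

Given $a^*$, the ballots are now independent and identically distributed. A ballot at Hamming distance $d$ from $\{a^*\}$ has probability
$$H(d)=2^{-m}\,\mathbb E\big[(1+\theta)^{m-d}(1-\theta)^d\big].$$
Expected accuracy is maximized by maximum likelihood. A ballot of size $k$ is at distance $k-1$ if it contains $a^*$ and $k+1$ otherwise. So maximum likelihood is the size approval rule with weights $\ln\frac{H(k-1)}{H(k+1)}$. Now
$$H(k-1)-H(k+1)=2^{2-m}\,\mathbb E[\theta g^\theta_k],\qquad H(d)\to2^{-m}.$$
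After division by $4t^2$, respectively $4\pi\tau$, these weights converge to $g'$, respectively $g^\tau$. Lemma 1 applies with $\zeta=y\|g'\|^2$, respectively $\zeta=y\|g^\tau\|^2/\tau$. The optimal expected accuracy thus tends to $\Psi_m(2y\sqrt{c_D})$. Let $y$ decrease to $x$. ∎

**Interpretation.** The limiting guarantee depends on $\gamma^2S^2/n$. Thus $\gamma^2$ is proportional to the size of the crowd in which a given strength can be diluted while keeping a given accuracy.

For every $\varepsilon$, the Condorcet weights satisfy $w_{m-k}=-w_k$. Their function $W$ is odd, so $\gamma_+=\gamma_\pm\le\sqrt{m-2}$. On competent crowds, geometric weights therefore tolerate at least $(1+\frac1{m-3})^{m-3}$ times as much dilution. This factor increases from $2$ to $e$.

**Example 1.** The datasets of Allouche et al. (2022a) have six or eight alternatives. The optimal geometric ratios are then about $0.268$ and $0.382$. The values of $\gamma_+^2$ are as follows, where the Jaccard bounds come from taking $\theta=1$ and $\theta=0.7$ in Definition 1.

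| Rule | $m=6$ | $m=8$ |
|---|---|---|
| Standard approval, $w_k=1$ | $1$ | $1$ |
| Condorcet, any $\varepsilon$ | $\le4$ | $\le6$ |
| Jaccard, $w_k=1/k$ | $<5.42$ | $<8.82$ |
| Geometric | $256/27\approx9.48$ | $6^6/5^5\approx14.93$ |

## 5 Many Alternatives: Sharp Thresholds

Now $m\to\infty$, and $n=n(m)\ge1$ is an arbitrary sequence.

### 5.1 The Thresholds

For a voter with edge $s/\sqrt m$, the standardized ballot size is roughly an observation of $s+Z$. This suggests the following definitions. For a square-integrable variable $\Theta$ independent of $Z$, put $Y=\Theta+Z$ and
$$R(\Theta)=\mathbb E\big[\mathbb E[\Theta\mid Y]^2\big]=\sup_h\mathbb E\big[2\Theta h(Y)-h(Y)^2\big].\tag{2}$$
The supremum is the same over square-integrable $h$ and over bounded $h$, so $R$ is convex in the law of $\Theta$. Let $F_\pm(r)$ be the infimum of $R(\Theta)$ subject to $\mathbb E\Theta^2\ge r$. Let $F_+(r)$ be the same infimum with the additional constraint $\Theta\ge0$.

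**Lemma 4.** *Both functions are convex increasing bijections of $[0,\infty)$, and*
$$\frac{r^2}{1+r}=F_\pm(r)\le F_+(r)\le\min\{r,\ F_\pm(\sqrt e\,r)\}.$$

*Proof.* Linear functions $h$ in (2) give $F_\pm(r)\ge r^2/(1+r)$, with equality for a centred Gaussian $\Theta$. The constant $\Theta=\sqrt r$ gives $F_+(r)\le r$. Convexity is inherited from $R$, and together with these bounds it gives bijectivity.

It remains to show $F_+(r)\le er^2/(1+\sqrt e\,r)$. For $r\ge1$ this follows from $F_+(r)\le r$ and $e-\sqrt e>1$. For $r<1$, take $\Theta\sim\mathrm{Bernoulli}(r)$. With $\Lambda=e^{Z+1/2}$, Jensen's inequality gives
$$R(\Theta)=r\,\mathbb E\frac{r\Lambda}{1-r+r\Lambda}\le\frac{er^2}{1+(e-1)r},$$
and $e-1>\sqrt e$. ∎

**Definition 2 (Thresholds).** Put
$$u=\frac{m\ln m}{2n},\qquad r_D=F_D^{-1}(u),\qquad T_D=\frac{2n}m\,r_D.$$

By Lemma 4,
$$T_\pm=\frac{\ln m}2\Big(1+\sqrt{1+\frac{8n}{m\ln m}}\Big),\qquad \max\Big\{\ln m,\ \frac{T_\pm}{\sqrt e}\Big\}\le T_+\le T_\pm.\tag{3}$$

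To attain $T_+$ we will transform the Condorcet weights. Let $\mathcal H$ be the convex set of positive, strictly increasing Lipschitz functions $h$ on $\mathbb R$ for which $\alpha(h)=\lim_{z\to\infty}h(z)/z$ exists and is positive. For $h\in\mathcal H\cup\{\mathrm{id}\}$, write
$$\mu(s)=s\,\mathbb Eh(s+Z),\qquad \nu(s)=\mathbb E\big[h(s+Z)^2\big],\qquad \Gamma_h(\Theta)=\frac{(\mathbb E\mu(\Theta))^2}{\mathbb E\nu(\Theta)}.$$
By Cauchy–Schwarz, $\Gamma_h(\Theta)\le R(\Theta)$.

**Lemma 5.**

*(a) If $0<c<F_+(r)$, some $h\in\mathcal H$ satisfies $\Gamma_h(\Theta)\ge c$ for all $\Theta\ge0$ with $\mathbb E\Theta^2\ge r$.*

*(b) If $c<e$, some $h\in\mathcal H$ satisfies $\Gamma_h(\Theta)\ge cr^2$ for all sufficiently small $r$ and all $\Theta\ge0$ with $\mathbb E\Theta^2\ge r$. Consequently $F_+(r)\sim er^2$ as $r\to0$.*

*Proof.* (a) Let $\mathcal G$ be the convex, weakly compact set of laws on $[0,\infty)$ with second moment at most $r$. With $\alpha=\alpha(h)$, define
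$$\Phi(h,G)=\mathbb E_G[2\mu(\Theta)-\nu(\Theta)]+(2\alpha-\alpha^2)(r-\mathbb E_G\Theta^2).$$
This is concave in $h$ and affine in $G$. It is continuous in $G$, because $2\mu(s)-\nu(s)-(2\alpha-\alpha^2)s^2$ is continuous and is $o(s^2)$ at infinity. For a concave–convex function that is continuous in a minimizing variable ranging over a compact convex set, the minimax theorem (Fan 1953) gives
$$\sup_{h\in\mathcal H}\min_{G\in\mathcal G}\Phi=\min_{G\in\mathcal G}\sup_{h\in\mathcal H}\Phi.$$

Fix $G\in\mathcal G$ with second moment $\rho$. Its posterior mean $f(y)=\mathbb E[\Theta\mid Y=y]$ is smooth and nonnegative. It is nondecreasing, since its derivative is the posterior variance. The functions
$$h_B(z)=f\big(\operatorname{proj}_{[-B,B]}z\big)+(z-B)_++\frac1{B(1+e^{-z})}$$
belong to $\mathcal H$ and have $\alpha=1$. Also $h_B(Y)\to f(Y)$ in $L^2$ as $B\to\infty$. Hence $\sup_h\Phi(h,G)\ge R(G)+r-\rho$.

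Next, mix $G$ with a point mass at $s$, of weight $\pi=(r-\rho)/(s^2-\rho)$. The mixture has second moment $r$, so by convexity $F_+(r)\le(1-\pi)R(G)+\pi s^2$. As $s\to\infty$, the right side tends to $R(G)+r-\rho$.

The minimax value is therefore at least $F_+(r)$. So some $h$ satisfies $\mathbb E[2\mu(\Theta)-\nu(\Theta)]\ge c$ whenever $\Theta\ge0$ and $\mathbb E\Theta^2=r$. The inequality extends to $\mathbb E\Theta^2>r$: mix $\Theta$ with a point mass at $0$, where $2\mu-\nu<0$. Finally, $\Gamma_h(\Theta)\ge\mathbb E[2\mu(\Theta)-\nu(\Theta)]$.

(b) Let $h(z)=e^z$ for $z\le B$, continued by its tangent for $z>B$. This function is convex and satisfies $h'\le h$. Taking the tangent at $s=1$ gives
$$\mathbb Eh(s+Z)\ge\beta s,\qquad \beta=\mathbb Eh'(1+Z),$$
and $\beta\to e^{3/2}$ as $B\to\infty$. Also $h(z)\le e^z$ and $h$ is $e^B$-Lipschitz. With $\rho=\mathbb E\Theta^2$, Minkowski's inequality gives $\sqrt{\mathbb E\nu(\Theta)}\le e+e^B\sqrt\rho$. Thus
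$$\Gamma_h(\Theta)\ge\Big(\frac{\beta\rho}{e+e^B\sqrt\rho}\Big)^2\ge\Big(\frac{\beta r}{e+e^B\sqrt r}\Big)^2.$$
Take $B$ large and then $r$ small. The last assertion follows from $\Gamma_h\le R$ and Lemma 4. ∎

### 5.2 A Lower Bound for All Rules

Suppose the edges are drawn independently from a common law. Let $\varphi_i$ be the conditional mean of $\theta_i$ given voter $i$'s answers on the $m-1$ false alternatives. The next lemma shows that no rule can extract more evidence than if her edge were $\varphi_i$.

**Lemma 6.** *Suppose the common law is a point mass in $(-1,1)$ or is supported in $[-\frac12,\frac12]$. If $I:=n\,\mathbb E[\varphi_1\ell(\varphi_1)]\le(1-\eta)\ln m$ with $\eta>0$, then every rule has expected accuracy at most $m^{-\eta/2}+12/(\eta^2\ln m)$.*

*Proof.* Let $P_a$ be the law of the profile when $a^*=a$. Let $Q$ be its law when the voters treat all $m$ alternatives as false. These laws agree on the answers outside $a$. Given those answers, $\sigma_{ia}$ has mean $\varphi_i$ under $P_a$ and $-\varphi_i$ under $Q$. Therefore
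$$L_a:=\ln\frac{P_a}Q=\sum_i\sigma_{ia}\ell(\varphi_i).$$
Under $P_a$, this sum has mean $I$ and variance at most $3I$. For a point mass, the variance bound follows from $(1-\theta^2)|\ell(\theta)|\le2|\theta|$. In the other case it follows from $|\ell(\varphi)|\le3|\varphi|$.

For any rule $v$ and $t=(1-\eta/2)\ln m$,
$$P_a(v=a)\le P_a(L_a>t)+e^tQ(v=a).$$
Apply Chebyshev's inequality and average over $a$. ∎

**Theorem 7.** *Fix $\eta\in(0,1)$ and either domain $D$, and let $m\to\infty$ with any $n=n(m)$. For every sequence of rules, there are crowds in $D^n$ with $J\ge(1-\eta)T_D$ on which the accuracy tends to $0$.*

*Proof.* By passing to subsequences, we may assume that $u$ converges in $[0,\infty]$.

*Case $u\to\infty$.* By (3), $T_D\sim\ln m$. Give every voter the edge $\theta>0$ that solves $n\theta\ell(\theta)=(1-\eta/2)\ln m$. For large $m$ we have $\theta<1-2/m$. So there is no clipping, and $J\ge(1-\eta)T_D$. Apply Lemma 6.

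In the two remaining cases, we take $\theta_i=\Theta_i/\sqrt{m-1}$. The $\Theta_i$ are independent copies of a variable $\Theta$ that is bounded uniformly in $m$, and nonnegative in the competent case. A voter's answers on the false alternatives have the sufficient statistic
$$Y_m=-\frac1{\sqrt{m-1}}\sum_{b\ne a^*}\sigma_{ib}.$$
Put $R_m=\mathbb E[\mathbb E[\Theta\mid Y_m]^2]$. Since $\ell(x)\sim2x$ at $0$, we have $I=(1+o(1))(R_m/u)\ln m$. Also $J\ge\frac2m\sum_i\Theta_i^2$. By Lemma 6, it suffices to choose $\Theta$ so that
$$\limsup\frac{R_m}u<1,\qquad P\Big(\frac1n\sum_i\Theta_i^2\ge(1-\eta)r_D\Big)\to1.\tag{4}$$
We write $\Lambda_s=\prod_{b\ne a^*}(1-s\sigma_{ib}/\sqrt{m-1})$ for the likelihood ratio of $\Theta=s$ against $\Theta=0$.

*Case $u\to u_0\in(0,\infty)$.* Here $r_D\to r_0=F_D^{-1}(u_0)$. Since $F_D$ is strictly increasing, there is a fixed $\Theta$ with $\mathbb E\Theta^2>(1-\eta)r_0$ and $R(\Theta)<u_0$.

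We may take it bounded, by conditioning on $|\Theta|\le B$ for large $B$. Indeed, if $G$ is its law and $\phi$ is the normal density, then
$$R(\Theta)=\int\frac{\big(\int s\,\phi(y-s)\,dG(s)\big)^2}{\int\phi(y-s)\,dG(s)}\,dy.$$
For the conditioned laws, the integrands converge pointwise and are eventually dominated by $2\int s^2\phi(y-s)\,dG(s)$.

Uniformly for bounded $s$ and $Y_m$, we have $\Lambda_s=\exp(sY_m-s^2/2+o(1))$. So the posterior mean given $Y_m$, which is bounded, converges locally uniformly to the posterior mean given $\Theta+Z$. As $Y_m$ converges in law to $\Theta+Z$, we get $R_m\to R(\Theta)$. The law of large numbers completes (4).

*Case $u\to0$.* Put $r=(1-\eta/2)r_D$, which tends to $0$.

In the unrestricted case $r_\pm^2\sim u$. Take $\Theta=\pm\sqrt r$ with equal probabilities. Then
$$\mathbb E[\Theta\mid Y_m]=\sqrt r\,\tanh\Big(Y_m\sqrt{m-1}\,\operatorname{artanh}\sqrt{\tfrac r{m-1}}\Big).$$
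Since $|\tanh z|\le|z|$ and $\mathbb EY_m^2\le1+r$, we get $R_m\le(1+o(1))r^2$. This gives (4).

In the competent case $er_+^2\sim u$ by Lemma 5(b). Take $\Theta\sim\mathrm{Bernoulli}(r)$. Writing $\mathbb E_0$ for expectation given $\Theta=0$,
$$R_m=r^2\,\mathbb E_0\frac{\Lambda_1^2}{1-r+r\Lambda_1}\le\frac{r^2}{1-r}\Big(1+\frac1{m-1}\Big)^{m-1}\le\frac{er^2}{1-r}.$$
Finally, $\sum_i\Theta_i^2$ is binomial with mean $nr=(1-\eta/2)mT_+/2\to\infty$. This gives (4). ∎

### 5.3 Size-decreasing Rules Attain the Bound

For $h\in\mathcal H\cup\{\mathrm{id}\}$, let $v_h$ be the size-decreasing rule with weights
$$w_k=h\Big(\frac{\sqrt m}2\,\lambda\Big(\frac{m-2k}{m-2}\Big)\Big).$$
Thus $v_{\mathrm{id}}$ is the Condorcet rule with $\varepsilon=1/m$. Given a crowd, put $s_i=\operatorname{sign}(\theta_i)\sqrt{m\theta_i\lambda(\theta_i)/2}$, and let $\Theta$ be $s_i$ for a uniformly chosen $i$. Then $\mathbb E\Theta^2=mJ/(2n)$.

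**Lemma 8.** *Fix $\eta>0$. Fix either $h=\mathrm{id}$ and $D=[-1,1]$, or $h\in\mathcal H$ and $D=[0,1]$. As $m\to\infty$, the accuracy of $v_h$ tends to $1$, uniformly over $n$ and over crowds in $D^n$ with $\Gamma_h(\Theta)\ge(1+\eta)u$.*

*Proof.* All estimates below are uniform over voters and crowds, with constants depending on $h$. Put $\bar\mu=\sum_i\mu(s_i)$ and $\bar\nu=\sum_i\nu(s_i)$. The hypothesis reads
$$\frac{2\bar\mu^2}{m\bar\nu}\ge(1+\eta)\ln m.\tag{5}$$
On the relevant range of $s$, the function $\nu(s)$ is within constant factors of $1+s^2$, and $0\le\mu(s)=O(\nu(s))$. As $|s|\to\infty$, we have $\mu(s)\sim\alpha s^2$ and $\nu(s)\sim\alpha^2s^2$, where $\alpha=1$ for the identity. Together with (5), these facts give
$$n=O(\bar\nu),\qquad \bar\nu\to\infty,\qquad \bar\nu=o(\bar\mu^2/m).$$

*Step 1: conditioning.* Let $V_i=-\frac1{m-1}\sum_{b\ne a^*}\sigma_{ib}$ and $\omega_i=w_{|A_i|}$. Condition on all pairs $(\sigma_{ia^*},V_i)$. This fixes the weights. For each false $b$, the signs $\sigma_{ib}$ remain independent across voters and have means $-V_i$.

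The Kearns–Saul inequality (Kearns and Saul 1998; proved in Berend and Kontorovich 2013) states that a random sign $\sigma$ with mean $x$ satisfies
$$\mathbb Ee^{t(\sigma-x)}\le e^{\kappa(x)t^2}\quad\text{for all real }t,\qquad \kappa(x)=x/\ell(x)\le\tfrac12.$$
Here $\kappa$ is extended by continuity to $0$ and $\pm1$. Define
$$M_i=\omega_i(\sigma_{ia^*}+V_i),\qquad M=\sum_iM_i,\qquad \Delta=\sum_i\omega_i^2\kappa(V_i).$$
Twice the lead of $a^*$ over $b$ is $M-\sum_i\omega_i(\sigma_{ib}+V_i)$. If $M>0$, a Chernoff bound and a union bound show that the conditional error probability is at most $m\exp(-M^2/(4\Delta))$. By (5), it suffices to prove that, with probability tending to $1$,
$$M\ge(2-o(1))\frac{\bar\mu}{\sqrt m},\qquad \Delta\le\big(\tfrac12+o(1)\big)\bar\nu.\tag{6}$$

*Step 2: typical ballots.* Consider one voter, and drop her index from $\theta,s,V,\omega,\sigma$. Put $\tilde h(x)=h(\frac{\sqrt m}2\lambda(x))$ and fix a false alternative $b$. By (1) and symmetry among false alternatives,
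$$\omega=\tilde h(X),\qquad \mathbb EM_i=2\theta\,\mathbb E\tilde h(U),$$
where
$$X=\frac{(m-1)V-\sigma_{a^*}}{m-2},\qquad U=-\frac1{m-2}\sum_{c\ne a^*,b}\sigma_c.$$
Both $X$ and $U$ are within $4/m$ of $V$. Call the ballot *typical* if
$$|V-\theta|\le20\Big(\sqrt{\frac{(1-\theta^2)\ln m}m}+\frac{\ln m}m\Big).$$
By Bernstein's inequality, this fails with probability at most $m^{-10}$. For large $m$ we have $|\tilde h|\le m$. So atypical ballots contribute $O(m^{-6})$ to each of the moments below, which have order at most four.

*Step 3: weak voters, $|\theta|\le m^{-1/4}$.* Put $\xi=\sqrt m(V-\theta)$. Since $\lambda(x)=2x+O(|x|^3)$ near $0$, on a typical ballot both $\tilde h(X)$ and $\tilde h(U)$ equal $h(s+\xi)+O(m^{-1/4})$.

The variable $\xi$ has bounded fourth moment and converges in law to $Z$ along any sequence of weak voters. It can therefore be coupled with $Z$ so that $\mathbb E(\xi-Z)^2=o(1)$ uniformly. Since $h$ is Lipschitz,
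$$\mathbb E\omega^2=(1+o(1))\nu(s),\qquad \mathbb E\tilde h(U)=\mathbb Eh(s+Z)+o(1),\qquad \mathbb E(\omega-h(s))^4=O(1).$$
The first estimate gives $\operatorname{Var}M_i\le4\mathbb E\omega^2=O(\nu(s))$. The third gives $\operatorname{Var}(\omega^2)=O(1+h(s)^2)=O(\nu(s))$.

We also claim that
$$\mathbb EM_i\ge(2-o(1))\frac{\mu(s)}{\sqrt m}.\tag{7}$$
For $h\in\mathcal H$, this follows from the second estimate, because $\mathbb Eh(s+Z)\ge\mathbb Eh(Z)>0$ and $s=(1+o(1))\sqrt m\,\theta$.

For the identity, we may assume $\theta\ge0$ by symmetry. The function $\lambda(x)-2x$ is odd and nonnegative on $[0,1]$, and $P(U=x)\ge P(U=-x)$ for $x\ge0$. Hence $\mathbb E\lambda(U)\ge2\theta$. So $\mathbb EM_i\ge2\sqrt m\,\theta^2$, which gives (7).

*Step 4: strong voters, $|\theta|>m^{-1/4}$.* On a typical ballot, $V=(1+o(1))\theta$. We claim that also $\lambda(x)=(1+o(1))\lambda(\theta)$ whenever $|x-V|\le4/m$. To check this, assume $\theta>0$.

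* If $1-\theta\ge(\ln m)^3/m$, then $|x-\theta|=o(1-\theta)$. Hence $|\lambda(x)-\lambda(\theta)|=O\big(\sqrt{\ln m/(m(1-\theta))}\big)=o(\theta)$.
* Otherwise, both $\lambda(x)$ and $\lambda(\theta)$ equal $\ln m-O(\ln\ln m)$.

On typical ballots, then, $\tilde h(X)$ and $\tilde h(U)$ both equal $(\alpha+o(1))\frac{\sqrt m}2\lambda(\theta)$. Since $|s|\ge m^{1/4}$, this proves (7) for strong voters. Using $\kappa(V)\le V/\lambda(V)$, it also shows that on typical ballots
$$\omega^2\kappa(V)\le\big(\tfrac12+o(1)\big)\nu(s),\qquad \omega(\theta+V)=(2+o(1))\frac{\mu(s)}{\sqrt m}.$$

Write $M_i=\omega(\sigma_{a^*}-\theta)+\omega(\theta+V)$. Restricted to typical ballots, the first term has second moment
$$O\big(m\lambda(\theta)^2(1-\theta^2)\big)=O\big(m\theta\lambda(\theta)\big)=O(\nu(s)).$$
Therefore
$$\operatorname{Var}M_i\le\mathbb E\Big(M_i-\frac{2\mu(s)}{\sqrt m}\Big)^2=O(\nu(s))+o\Big(\frac{\mu(s)^2}m\Big).$$

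*Step 5: summing.* By (7), $\mathbb EM\ge(2-o(1))\bar\mu/\sqrt m$. Since all $\mu(s_i)$ are nonnegative,
$$\operatorname{Var}M=O(\bar\nu)+o(\bar\mu^2/m)=o(\bar\mu^2/m).$$
Chebyshev's inequality gives the first half of (6).

For the second half, we bound three contributions to $\Delta$.

* Weak voters contribute at most $\frac12\sum_{\text{weak}}\omega_i^2$. This has mean $(\frac12+o(1))\sum_{\text{weak}}\nu(s_i)$ and variance $O(\bar\nu)=o(\bar\nu^2)$.
* Strong voters with typical ballots contribute at most $(\frac12+o(1))\sum_{\text{strong}}\nu(s_i)$.
* The remaining voters contribute $O(nm^{-6})=o(\bar\nu)$ in expectation.

Chebyshev's and Markov's inequalities complete the proof. ∎

**Theorem 9.** *Fix $\eta>0$ and let $m\to\infty$ with any $n=n(m)$.*

*(a) The accuracy of the Condorcet rule with $\varepsilon=1/m$ tends to $1$, uniformly over unrestricted crowds with $J\ge(1+\eta)T_\pm$.*

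*(b) There are size-decreasing rules, depending only on $m,n,\eta$, whose accuracy tends to $1$ uniformly over competent crowds with $J\ge(1+\eta)T_+$.*

*(c) The ratio $T_\pm/T_+$ always lies in $[1,\sqrt e]$. It tends to $1$ if $n/(m\ln m)\to0$, and to $\sqrt e$ if $n/(m\ln m)\to\infty$.*

*Proof.* The condition $J\ge(1+\eta)T_D$ means $\mathbb E\Theta^2\ge(1+\eta)r_D$.

For (a), we have $\Gamma_{\mathrm{id}}(\Theta)=F_\pm(\mathbb E\Theta^2)\ge(1+\eta)u$ by convexity. Apply Lemma 8.

For (c), the bounds and the first limit follow from (3). If $u\to0$, then $r_\pm\sim\sqrt u$, while $r_+\sim\sqrt{u/e}$ by Lemma 5(b).

For (b), it suffices to show that the best worst-case accuracy among size-decreasing rules tends to $1$ along every subsequence on which $u$ converges in $[0,\infty]$.

* If $u\to\infty$, use (a) and (c).
* If $u\to u_0\in(0,\infty)$, use Lemma 5(a) with $r=(1+\eta/2)F_+^{-1}(u_0)$ and $u_0<c<F_+(r)$.
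* If $u\to0$, use Lemma 5(b) with $r=(1+\eta)r_+$ and $e/(1+\eta)^2<c<e$.

In the last two cases we obtain a fixed $h\in\mathcal H$ and a fixed $\eta'>0$ with $\Gamma_h(\Theta)\ge(1+\eta')u$ for large $m$. Apply Lemma 8. ∎

**Interpretation.** For a rule that is told the competences, the threshold is $\ln m$, whatever $n$ is. Necessity follows from Lemma 6 with a point mass. For sufficiency, use the scores $L_a=\sum_i\lambda(\theta_i)\sigma_{ia}$. The true score has mean $J$ and variance at most $2J$, while $\mathbb Ee^{L_b}\le1$ for every false $b$. So if $J\ge(1+\eta)\ln m$, then with probability tending to $1$ only the true score exceeds $(1+\eta/2)\ln m$.

By Theorems 7 and 9, on unrestricted crowds ballot sizes achieve the same threshold as known competences exactly when $n=o(m\ln m)$. For $n\gg m\ln m$, the thresholds are
$$T_\pm\sim\sqrt{\frac{2n\ln m}m},\qquad T_+\sim\sqrt{\frac{2n\ln m}{em}}.$$
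The loss from seeing one ballot per voter is then unbounded, and no better estimator of competence can remove it.

**Example 2.** Let $n=m$. Give competence $3/4$ to $\lceil2\ln m\rceil$ voters and $1/2$ to the others. Then $J\sim\ln3\cdot\ln m$ and $T_\pm\sim\ln m$. Since $\ln 3>1$, the accuracy of the Condorcet rule with $\varepsilon=1/m$ tends to $1$. Standard approval scores are independent, have standard deviation about $\sqrt m/2$, and have means that differ by $O(\ln m)$. The accuracy of standard approval voting therefore tends to $0$.

## 6 Conclusion

Under Condorcet noise, size approval rules are asymptotically minimax among all rules in both regimes that we studied. With many alternatives, the Condorcet rule of Allouche, Lang and Yger, clipped at $1/m$, has the optimal evidence threshold for unrestricted crowds. Knowing that nobody is worse than random lowers this threshold by a factor of at most $\sqrt e$. With a fixed number of alternatives, the same knowledge changes the optimal weights from linear to geometric.

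These results have two limitations. They are asymptotic worst-case statements, so other rules may do better on a particular crowd or a small dataset. They also rely on independent errors with equal false-positive and false-negative rates, which excludes voters who cast small ballots out of overconfidence.
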